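# Minimax Estimation of Cumulative Coefficients in the Generalized Semiparametric Regression Model for Longitudinal Data with an Unmodelled Sampling Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference about time-varying effects in longitudinal regression is commonly based on cumulative coefficient functions. This paper determines how accurately they can be estimated when the sampling rate is not modelled. We assume bounded data, coefficients that are Hölder of order $s\le1$, and a sampling rate that is bounded above and below and Hölder of order $r\le 1$ in time. The minimax rate is $n^{-\rho+o(1)}$ with an explicit exponent $\rho=\rho(r,s)$. The lower bound holds for every smooth increasing link. For $r>0$ it is attained up to logarithms, provided that the covariates with time-varying effects take finitely many values and that either $r\le s$ or the link is the identity. For $r=0$ the exponent is $\min(s,1/2)$ without these two restrictions. When $r<s(1/2-r-s)$, the rate familiar from higher order influence functions is unattainable, and $\rho$ passes through infinitely many phases as $r\downarrow0$. For $s\ge1/4$, the same exponent governs the detection of a time-varying effect. We also obtain the minimax exponent for the mean of a binary response missing at random, with uniform covariates in any dimension and Hölder orders at most one.

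**Key Words:** Cumulative coefficient; Higher order U-statistics; Link function; Minimax rate; Missing at random; Phase transition; Sampling adjusted estimation; Testing time-varying effects.

## 1 Introduction

Consider $n$ independent subjects followed over $[0,1]$. Subject $i$ has a response $Y_i(t)$ and covariates $X_i(t)\in\mathbb R^q$ and $Z_i(t)\in\mathbb R^p$, all recorded only at the jumps of a counting process $N_i$. The generalized semiparametric regression model is

$$E\{Y_i(t)\mid X_i(t),Z_i(t)\}=\varphi\{\gamma^T(t)X_i(t)+\beta^TZ_i(t)\},\tag{1}$$

where $\varphi$ is a known inverse link. Our target is the cumulative coefficient $\Gamma(t)=\int_0^t\gamma(u)\,du$. Its value at $t=1$ is the average effect over the study. Simultaneous bands and tests for a constant effect are built from its whole path.

Lin and Ying (2001) and Martinussen and Scheike (2001) handle irregular visits through a model for their rate. Sun and Wu (2005) dispense with that model under the identity link, and Sun, Sun and Zhou (2013) do so for (1). The last paper estimates $\Gamma$ at the rate $n^{-1/2}$ while the visits depend on covariates and on earlier visits in an unspecified way. It assumes that $\gamma$ and certain moments of the sampling rate are twice differentiable in time. Smoothness has thus replaced the sampling model. We ask what accuracy each amount of smoothness permits.

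Without covariates, the problem is to integrate a regression function under an unknown design density. Lewbel and Schennach (2007) and Delyon and Portier (2016) give conditions for root-$n$ estimation of such integrals. The closest work on slower rates concerns missing data. Robins et al. (2009) prove a lower bound whose exponent, in our notation, is

$$\rho_1=\frac{2(r+s)}{2(r+s)+1}.$$

Robins et al. (2008, 2017) attain it with higher order influence functions, provided that the design density is smooth enough. Liu et al. (2017) remove that proviso in the root-$n$ regime, and Zhang, Liu and Zhang (2026) develop higher order estimators for more general treatment models. In our problem the design density is the sampling rate itself, so the proviso excludes the roughest sampling mechanisms.

This paper finds the exponent for those mechanisms as well. Under the restrictions listed in the abstract, it is

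$$\rho(r,s)=\begin{cases}1/2,& r+s\ge\frac12,\\[3pt] \rho_1,& r+s<\frac12,\quad r\ge s(\frac12-r-s),\\[3pt] \displaystyle\min_{m\ge2}\frac{(m+1)\{s+(m-1)r\}}{2\{s+(m-1)r\}+m-r/s},& 0<r<s(\frac12-r-s),\\[8pt] s,& r=0,\quad s<\frac12,\end{cases}\tag{2}$$

where $m$ ranges over the integers. The third line is the main finding. It comes from least favourable laws with two time scales: $m$ visits must fall within a short distance $h$ of each other, and one more within the longer distance $h^{1-r/s}$. The matching estimator uses the same two scales.

Truncating multiscale U-statistics is an idea of Kerkyacharian and Picard (1996) and Robins et al. (2008). Moment matching priors go back at least to Lepski, Nemirovski and Spokoiny (1999). The additional ingredients here are the substitution (7) for the upper bound and the cancellation (14) for the lower bound.

Section 2 constructs the estimator. Section 3 states the results on estimation and testing, and Section 4 applies the method to missing data. Section 5 lists the remaining gaps. The proofs are in the Appendix.

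## 2 Multiscale estimation approach

### 2.1 Preliminaries

Write $V=(X^T,Z^T)^T$ and $\theta(t)=(\gamma^T(t),\beta^T)^T$. A superscript $(k)$ denotes a coordinate, and a dot denotes a derivative. Fix a reference probability measure $\nu$ for the covariates, a parameter set $\Theta$ and an integer $L$, as in Condition A of the Appendix.

For $0\le r\le1$ and $0<s\le1$, let $\mathcal P(r,s)$ be the set of laws of one subject's data with the following three properties.

(i) $N(1)\le L$ and $|Y(t)|\le L$.

(ii) There is a function $\lambda$, the sampling rate, such that for all bounded measurable $f$,

$$\begin{aligned}E\int f\{t,V(t)\}\,dN(t)&=\iint f(t,v)\lambda(t,v)\,\nu(dv)\,dt,\\ E\int f\{t,V(t)\}Y(t)\,dN(t)&=\iint f(t,v)\varphi\{\theta^T(t)v\}\lambda(t,v)\,\nu(dv)\,dt.\end{aligned}\tag{3}$$

(iii) $\theta(t)\in\Theta$, $L^{-1}\le\lambda\le L$, and

$$|\gamma(t)-\gamma(t')|\le L|t-t'|^s,\qquad|\lambda(t,v)-\lambda(t',v)|\le L|t-t'|^r.$$

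The second identity in (3) follows from (1) under the noninformative sampling and censoring assumptions of Sun, Sun and Zhou (2013). Dependence within a subject is otherwise unrestricted. For $r=0$, the rate $\lambda$ need only be measurable and bounded above and below.

### 2.2 Estimation procedures

For each subject, draw an index uniformly from $\{1,\dots,L\}$ and keep the visit with that index, if there is one. This is a variant of within-cluster resampling (Hoffman, Sen and Weinberg, 2001). The retained visits $(T_i,V_i,Y_i)$ are independent. By (3), $(T_i,V_i)$ has subprobability density $\lambda/L$, and $E(Y_i\mid T_i,V_i)=\varphi\{\theta^T(T_i)V_i\}$. Split the subjects into a fixed number of equal groups. Every estimate below uses a fresh group.

**Pilot estimate.** Partition $[0,1]$ into equal dyadic *pilot intervals* with length of order $n^{-1/(2s+1)}$. On each of them minimize $\sum_i\{\Phi(\theta^TV_i)-Y_i\theta^TV_i\}$ over $\Theta$, where $\dot\Phi=\varphi$. This gives a step function $\tilde\gamma$. Take $\tilde\beta$ from the first interval, and put $\tilde\eta_i=\tilde\gamma^T(T_i)X_i+\tilde\beta^TZ_i$.

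**The case $r=0$.** On each dyadic interval with length of order $n^{-1}\log^2n$, regress $\{Y_i-\varphi(\tilde\eta_i)\}/\dot\varphi(\tilde\eta_i)$ on $V_i$ by least squares. Add the fitted coefficient of $X$ to $\tilde\gamma$ and integrate. The result is $\hat\Gamma$.

**The case $r>0$.** Suppose that $X$ takes finitely many values. Choose $p+q$ *strata* $\{x_j\}\times B_j$ of positive $\nu$-measure, with each $B_j$ a closed ball, so that every matrix with rows $(x_j^T,z_j^T)$, $z_j\in B_j$, is invertible. Small balls around linearly independent support points have this property.

Fix a stratum $\mathcal S=\{x\}\times B$. Put $c_0=\min(r,s)/4$ and $J=\lceil2/c_0\rceil$. Define a vector with coordinates $0,\dots,J$ by

$$W_i=L\,1(V_i\in\mathcal S)\Big(Y_i-\varphi(\tilde\eta_i),\ -\dot\varphi(\tilde\eta_i),\ \dots,\ -\frac1{J!}\frac{d^J\varphi}{d\eta^J}(\tilde\eta_i)\Big)^T,$$

with $W_i=0$ if no visit is retained. Conditionally on the pilot, define $A(t)$ by $E(W_i;\,T_i\in dt)=A(t)\,dt$. Let

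$$M(A;w)=\sum_{j=0}^JA^{(j)}w^j.$$

Write $\dot M$ for its derivative in $w$, and $G(A)$ for its root near zero. Thus $M\{A(t);w\}$ is the Taylor polynomial in $w$ of the local estimating function

$$\int_{\mathcal S}\big[\varphi\{\theta^T(t)v\}-\varphi\{x^T\tilde\gamma(t)+w+\tilde\beta^Tz\}\big]\lambda(t,v)\,\nu(dv).\tag{4}$$

The root $G\{A(t)\}$ corrects the pilot value $x^T\tilde\gamma(t)$, and we need its integral.

Let $h_0$ be the power of two in $(1/(2n),1/n]$, and put $h_l=2^{-l}h_0$. A *cell of level $l$* is a dyadic interval of length $h_l$. Let $A_l(t)$ be the average of $A$ over the level $l$ cell containing $t$. Define

$$D_l=A_l-A_{l-1},\qquad w_l=G(A_l),\qquad S_l=M(D_l;w_{l-1}).$$

Define also

$$\begin{aligned}\Psi_0(A,D)&=-\Big[\int_0^1\dot M\{A+D;\,(1-u)G(A)+uG(A+D)\}\,du\Big]^{-1},\\ \Psi(A,D)&=\tfrac12\{\Psi_0(A,D)-\Psi_0(A,-D)\}.\end{aligned}\tag{5}$$

The Appendix shows that, for every union $I$ of level 0 cells,

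$$\int_IG\{A(t)\}\,dt=\int_Iw_0\,dt+\sum_{l\ge1}\int_IS_l\,\Psi(A_{l-1},D_l)\,dt.\tag{6}$$

Integrals of products of cell averages have unbiased estimators, so it is natural to expand (6) in such products. The obstacle is $S_l$. Cancellation makes it of order $h_l^s$, although $D_l$ is only of order $h_l^r$. Truncating an expansion of $w_{l-1}$ would destroy this cancellation. For $l'<l$ we use instead

$$S_{l,l'}=\frac{M(D_l;w_0)\dot M(A_{l'};w_0)-\dot M(D_l;w_0)M(A_{l'};w_0)}{\dot M(A_0;w_0)},\qquad R_{l'}=\frac{\dot M(A_{l'};w_0)}{\dot M(A_0;w_0)}.\tag{7}$$

The quantity $S_{l,l'}$ approximates $R_{l'}S_l$. It is linear in $A_{l'}$, so it costs only one extra observation at level $l'$. The unwanted factor $R_{l'}$ is removed recursively.

### 2.3 Computational algorithm

A *monomial of level $l$* is a product

$$Q=F(A_0)D_l^{(i_0)}D_{l_1}^{(i_1)}\cdots D_{l_k}^{(i_k)},\qquad k\ge0,\quad1\le l_1,\dots,l_k\le l,$$

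with $F$ smooth. Its *size* is $\sigma(Q)=(h_lh_{l_1}\cdots h_{l_k})^r$. Put $\delta=h_0^\rho$.

**Step 1.** For each $l\ge1$ with $h_l^{r+s}>\delta$, expand $\Psi(A_{l-1},D_l)$ about $(A_0,0)$ to degree $\lceil1/r\rceil$. Substitute $A_{l-1}-A_0=D_1+\dots+D_{l-1}$. Since $\Psi(A,0)=0$, this produces a list of monomials of level $l$.

**Step 2.** Take a monomial $Q$ from the list, and delete it if $\sigma(Q)h_l^s\le\delta$. Otherwise let $l'$ be the smallest integer in $[0,l-1]$ with

$$\sigma(Q)h_l^rh_{l'}^s\le\delta,\tag{8}$$

or $l'=l-1$ if there is none. Record the term $QS_{l,l'}$, and replace $Q$ in the list by the monomials of

$$(1-R_{l'})Q=-Q\sum_{j=1}^{l'}\dot M(D_j;w_0)/\dot M(A_0;w_0).$$

Continue until the list is empty. Let $P(t)$ be $w_0$ plus all recorded terms.

**Step 3.** Let $\hat A$ be the histogram estimate of $A$ on the pilot intervals. In $P$, replace each smooth coefficient depending on $A_0$, including $w_0$, by its Taylor polynomial of degree $J$ about $\hat A$. The result is a sum of products of cell averages. In each product, replace every factor $A_l(t)$ by

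$$h_l^{-1}W_i\,1(T_i\text{ and }t\text{ lie in the same level }l\text{ cell}),\tag{9}$$

using distinct subjects for distinct factors. Average over all such choices of subjects. Add $x^T\tilde\gamma$ and integrate over $[0,t]$, with $t$ rounded down to a multiple of $h_0$. For stratum $j$, call the result $\hat I_j(t)$.

**Step 4.** In each pilot interval compute the mean of $Z_i$ in stratum $j$, with weights $\dot\varphi(\tilde\eta_i)$. Let $\hat z_j$ be the average of these means. Solve

$$x_j^Tg+\hat z_j^T\Delta=\hat I_j(1),\qquad j=1,\dots,p+q,$$

for $(g,\Delta)$, and replace $\tilde\beta$ by $\tilde\beta+\Delta$.

**Step 5.** After $J$ passes through Steps 1–4, run Steps 1–3 once more. Define $\hat\Gamma(t)$ as the least squares solution of $x_j^T\hat\Gamma(t)=\hat I_j(t)$, $j=1,\dots,p+q$.

## 3 Statistical inferences for the cumulative coefficients

### 3.1 Minimax rates

Put $\epsilon_n=n^{-\rho}$, except that $\epsilon_n=n^{-s-\eta}$ when $r=0$ and $s<1/2$, where $\eta>0$ is arbitrary and fixed.

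**Theorem 1.** *Assume Condition A. For each $k\le q$ there is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\hat T}\ \sup_{\mathcal P(r,s)}\Pr\{|\hat T-\Gamma^{(k)}(1)|\ge c\,\epsilon_n\}\ge1/4,$$

*where the infimum is over all estimators. The bound remains true if the sampling times are known to be independent of the covariates.*

**Theorem 2.** *Assume Condition A. If $r>0$, assume also that $X$ takes finitely many values under $\nu$, and that either $r\le s$ or $\varphi$ is the identity. Then there is a constant $C$ such that*

$$\sup_{\mathcal P(r,s)}\Pr\Big\{\sup_{0\le t\le1}|\hat\Gamma(t)-\Gamma(t)|>n^{-\rho}\log^Cn\Big\}\to0.$$

Theorem 2 allows $Z$ to be continuous. By the last sentence of Theorem 1, a correct proportional rate model with an unspecified baseline does not improve the exponent. Knowing the whole of $\lambda$ can improve it: under the identity link, weighting visits by $1/\lambda$ estimates $\Gamma(t)$ without bias and with variance $O(n^{-1})$, for every $s$.

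Fix $s<1/2$ and let $r\downarrow0$. The $m$th term in (2) tends to $(m+1)s/(m+2s)>s$, whereas the minimum tends to $s$. The minimizing $m$ therefore tends to infinity, so there are infinitely many phases. Table 1 shows some of them.

*Table 1: Exponents for $s=1/4$. The entry $m=1$ refers to $\rho_1$.*

| $r$ | 0.05 | 0.03 | 0.01 | 0.001 | 0 |
|---|---|---|---|---|---|
| $\rho_1$ | 0.375 | 0.359 | 0.342 | 0.334 | 0.333 |
| $\rho$ | 0.375 | 0.344 | 0.309 | 0.271 | 0.250 |
| $m$ | 1 | 2 | 3 | 11 | $\infty$ |

### 3.2 Hypothesis testing of regression coefficients

Let $H_0$ be the hypothesis that $\gamma^{(k)}$ is constant. The supremum test of Sun, Sun and Zhou (2013) measures departure from $H_0$ by

$$\mathcal D(\Gamma)=\sup_{0\le t\le1}|\Gamma^{(k)}(t)-t\,\Gamma^{(k)}(1)|.$$

For a test, add its largest rejection probability under $H_0$ to its largest acceptance probability under $\mathcal D(\Gamma)\ge\epsilon$, both taken over $\mathcal P(r,s)$. Let $\mathcal E_n(\epsilon)$ be the infimum of this sum over all tests.

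**Theorem 3.**

*(a) Under the assumptions of Theorem 2, $\mathcal E_n(n^{-\rho}\log^Cn)\to0$ for some $C$.*

*(b) Under Condition A, if $s\ge1/4$, then $\liminf_n\mathcal E_n(c\,\epsilon_n)\ge1/2$ for some $c>0$.*

## 4 An application to missing data

Suppose that we observe $n$ independent copies of $(T,R,RY)$. Here $T$ is known to be uniform on $[0,1]^d$, and $R$ and $Y$ are binary and independent given $T$. Assume that $\Pr(R=1\mid T=t)$ lies in $[1/4,3/4]$ and is Hölder of order $r\in(0,1]$. Assume that $E(Y\mid T=t)$ is Hölder of order $s\in(0,1]$. Both Hölder constants are at most $L$.

**Theorem 4.** *Let $\rho=\rho(r/d,s/d)$. In this model some estimator of $E(Y)$ has error $O_p(n^{-\rho}\log^Cn)$ uniformly. No estimator has error $o_p(n^{-\rho})$ uniformly.*

The exponent $2(r+s)/\{2(r+s)+d\}$ of Robins et al. (2009) is therefore unattainable when $r<s\{1/2-(r+s)/d\}$, although the covariate density is known. In large dimensions this covers nearly all $r<s/2$. For $d=10$, $s=1$ and $r=0.1$, the exponent is $0.153$ rather than $0.180$. There is no conflict with Robins et al. (2017), whose smoothness condition concerns the covariate density among respondents.

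## 5 Concluding remarks

For $r>0$ our bounds differ by a power of $\log n$. For $r=0$ and $s<1/2$ they determine only the exponent. When $r>0$, we have not proved a matching upper bound for continuous $X$, or for a nonlinear link with $r>s$. For testing with $s<1/4$ we have only the upper bound. The estimator uses $r$ and $s$, and it is designed to establish the rate rather than for routine computation.

## 6 Appendix

**Condition A.** The function $\varphi$ is infinitely differentiable on $\mathbb R$ with $\dot\varphi>0$. The probability measure $\nu$ has compact support, which spans $\mathbb R^{q+p}$. The set $\Theta$ is a compact box with nonempty interior. The integer $L\ge2$ satisfies $|\varphi(\theta^Tv)|\le L/2$ for all $\theta\in\Theta$ and all $v$ in the support of $\nu$.

Constants $c,C$ do not depend on $n$ or on the law in $\mathcal P(r,s)$. Put $u=r/s$ and

$$\kappa_0=0,\qquad\kappa_1=\frac1{r+s},\qquad\kappa_m=\frac{m-u}{s+(m-1)r}\quad(m\ge2).$$

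**Lemma 1.**

*(a) $1/\rho=\sup_{m\ge0}(2+\kappa_m)/(m+1)$.*

*(b) Let $r>0$ and $\rho<1/2$, and let $m$ be the smallest maximizer in (a). If $m=1$, then $\rho/(r+s)>1$. If $m\ge2$, then $(1-u)\rho/\{s+(m-1)r\}>1$.*

*(c) Let $r>0$ and $0\le y_1,\dots,y_k\le y$. Suppose that $y_+=y+y_1+\dots+y_k$ satisfies $sy+ry_+\le\rho$. Then*

$$y_+-(k+1)\le1-2\rho.$$

*If also $y'\le y$ and $sy'+ry+ry_+\le\rho$, then*

$$y_++y'-(k+2)\le1-2\rho.$$

**Proof of Lemma 1.** Put $C_m(a)=a\kappa_m-m$. Part (a) says that $\rho$ is the largest $a$ with $C_m(a)\le1-2a$ for all $m$. For $m\ge2$ and $y=a/(r+s)$, direct calculation gives

$$C_m(a)-C_1(a)=y\,\frac{m-1-u^2}{1+(m-1)u}-(m-1).\tag{10}$$

If $r+s\ge1/2$, take $a=1/2$. Then $y\le1$, so $C_m(a)\le C_1(a)\le0$, and the constraint for $m=0$ is binding.

If $r+s<1/2$, take $a=\rho_1$, for which the constraint for $m=1$ is binding. For $m=2$, (10) equals $y(1-u)-1$. This is nonpositive exactly when $r\ge s(1/2-r-s)$. In that case $y(1-u)\le1$ and $y\le2$ imply $y\le1+2u$, so (10) is nonpositive for all $m\ge3$ too. In the opposite case the supremum is over $m\ge2$, which gives the last two lines of (2). This proves (a).

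From now on let $r>0$. Write $C_m=C_m(\rho)$ and $C_m'=\rho m/(s+mr)-m$. We claim that

$$C_m'\le\max(C_1,C_m),\qquad m\ge1.\tag{11}$$

This is an equality for $m=1$. If $m\ge2$ and $mu\le m-1$, then $m/(s+mr)\le\kappa_m$. If $mu>m-1\ge1$, then $\rho\le2(r+s)$ gives

$$C_m'-C_1=(m-1)\Big\{\frac{\rho}{(r+s)(1+mu)}-1\Big\}\le0.$$

For (b), the case $m=1$ is the statement $C_1=1-2\rho>0$. For $m\ge2$, minimality and (11) give $C_m>C_{m-1}'$. Their difference is $(1-u)\rho/\{s+(m-1)r\}-1$.

For (c), the bound $y\ge y_+/(k+1)$ gives

$$y_+\le\frac{\rho(k+1)}{s+(k+1)r}.\tag{12}$$

The first assertion now follows from (11). For the second, put $m=k+2$. If $mu\le m-1$, then (12) yields

$$s(y_++y')\le\rho+(s-r)y_+-ry\le\rho+\Big(s-\frac{mr}{m-1}\Big)y_+\le s\rho\kappa_m.$$

If $mu>m-1$, then $y_+\le(m-1)y$ yields

$$\rho-\Big(r+\frac sm\Big)(y_++y')\ge(s-r)y'+ry-\frac sm\{(m-1)y+y'\}=\Big\{r-\frac{(m-1)s}m\Big\}(y-y')\ge0.$$

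In both cases $y_++y'-m\le\max(C_m,C_m')\le1-2\rho$. □

For a stratum $\mathcal S=\{x\}\times B$, let $z(t)\in B$ be the mean of $z$ under the measure on $\mathcal S$ proportional to $\dot\varphi\{\theta^T(t)v\}\lambda(t,v)\nu(dv)$.

**Lemma 2.** *With probability tending to one uniformly over $\mathcal P(r,s)$, the initial pilot satisfies*

$$\sup_t|\tilde\gamma(t)-\gamma(t)|+|\tilde\beta-\beta|\le e_n:=n^{-s/(2s+1)}\log n.$$

*If $r>0$ and the current $\tilde\beta$ is within $n^{-c_0}$ of $\beta$, then in the same sense*

$$\sup_t|\hat A(t)-A(t)|+\Big|\hat z-\int_0^1z(t)\,dt\Big|\le Cn^{-c_0}.$$

**Proof of Lemma 2.** Let $h$ be the pilot length. Consider the sum of a bounded function of the observations in one pilot interval, divided by $h$ times the group size. By Bernstein's inequality and a union bound, it is within $C\{\log n/(nh)\}^{1/2}$ of its mean on all intervals simultaneously, with probability tending to one.

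The normalized pilot criterion therefore has Hessian at least $cI$ on $\Theta$. Its gradient at $\theta(t)$, for $t$ the midpoint of the interval, is $O[h^s+\{\log n/(nh)\}^{1/2}]$. Strong convexity gives the first claim.

The same concentration applies to $\hat A$, and to the numerators and denominators that define $\hat z$. Their biases are $O(h^{\min(r,s)}+e_n+|\tilde\beta-\beta|)$, and the denominators have means bounded away from zero. Since $h\le Cn^{-1/3}$, the second claim follows. □

We now condition on these events and put $b=|\tilde\beta-\beta|+n^{-1}$. For large $n$, both $A(t)$ and $\hat A(t)$ lie in a fixed compact convex set

$$\{A:\ |A|\le C_1,\ A^{(1)}\le-c_1,\ |A^{(0)}|\le c_2\},$$

where $c_2$ can be taken as small as we wish. On this set $\dot M\le-c_1/2$ for $w$ in a fixed neighbourhood of zero, and that neighbourhood contains exactly one root. Hence $G$ and $\Psi$ are smooth, with bounded derivatives of each order.

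**Lemma 3.** *Under the assumptions of Theorem 2 with $r>0$, Step 2 records $O(\log^Cn)$ terms of bounded degree. Uniformly over unions $I$ of level 0 cells,*

$$\int_I\{x^T\tilde\gamma+P\}\,dt=\int_I\{x^T\gamma(t)+z^T(t)(\beta-\tilde\beta)\}\,dt+O\{(\delta+bn^{-r})\log^Cn+b^2\}.$$

**Proof of Lemma 3.** For $w=O(n^{-c_0})$, the polynomial $M\{A(t);w\}$ differs from (4) by $O(n^{-2})$. By the definition of $z(t)$, expression (4) is $O(b^2)$ at

$$w=x^T\{\gamma(t)-\tilde\gamma(t)\}+z^T(t)(\beta-\tilde\beta).$$

This value is thus within $O(b^2)$ of $G\{A(t)\}$. It remains to compare $\int_IP$ with $\int_IG(A)$.

At $w=x^T\{\gamma(t)-\tilde\gamma(t)\}$ we have $M\{A_l(t);w\}=O(h_l^s+b)$. Therefore

$$w_l(t)=x^T\{\gamma(t)-\tilde\gamma(t)\}+O(h_l^s+b).\tag{13}$$

Since $M$ is linear in its first argument,

$$S_l=M(A_l;w_{l-1})-M(A_l;w_l).$$

It follows that $S_l=O(h_l^s+b)$ and $w_l-w_{l-1}=S_l\Psi_0(A_{l-1},D_l)$. On the two halves of a level $l-1$ cell, $D_l$ takes opposite values, and so does $S_l$. Averaging over the halves and summing over $l$ proves (6), because $A_l\to A$ almost everywhere.

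The coordinates $D_l^{(j)}$ with $j\ge1$ are $O(h_l^r)$, since the pilot is constant on each cell. If $r\le s$, so is $D_l^{(0)}$. Under the identity link, $\Psi_0=-1/(A^{(1)}+D^{(1)})$ and $\dot M(D;w)=D^{(1)}$, so coordinate 0 of an increment never enters a monomial. In either case $\Psi(A_{l-1},D_l)=O(h_l^r)$, and every monomial in the algorithm satisfies $|Q|\le C\sigma(Q)$.

The levels omitted in Step 1 contribute at most $C\sum(h_l^s+b)h_l^r=O(\delta+bn^{-r})$ to (6). There are $O(\log n)$ other levels, each with Taylor remainder $O(n^{-1})$. A monomial deleted in Step 2 satisfies $|QS_l|\le C(\delta+bn^{-r})$.

Now consider a monomial that is not deleted. By (13), every $w_j-w_0$ is $O(h_0^s+b)$. Taylor expansion at $w_0$ gives

$$\begin{aligned}-M(A_{l'};w_0)/\dot M(A_{l'};w_0)&=w_{l'}-w_0+O(h_0^{2s}+b),\\ S_l&=M(D_l;w_0)+\dot M(D_l;w_0)(w_{l-1}-w_0)+O\{h_l^r(h_0^{2s}+b)\}.\end{aligned}$$

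Substituting these in (7), we obtain

$$|S_{l,l'}-R_{l'}S_l|\le Ch_l^r\big(|w_{l-1}-w_{l'}|+h_0^{2s}+b\big).$$

Multiply this bound by $|Q|$. The first term vanishes if $l'=l-1$. Otherwise it is $O(\delta+bn^{-r})$, by (8) and (13). The second term is at most $Ch_0^{2r+2s}\le C\delta$, and the third is $O(bn^{-r})$. Hence

$$QS_l=QS_{l,l'}+(1-R_{l'})QS_l+O(\delta+bn^{-r}),$$

which is the replacement made in Step 2.

Each replacement creates $O(\log n)$ monomials, all of size at most $h_0^r\sigma(Q)$. After at most $\lceil1/r\rceil$ generations they are all deleted. The number of operations is therefore $O(\log^Cn)$, and the coefficients $F$ belong to a fixed finite family. Summing the errors proves the lemma. □

**Lemma 4.** *Fix $k$. Let $l_1\ge\dots\ge l_k\ge0$, let $f$ be bounded and nonrandom, and let $I$ be a union of level 0 cells. The U-statistic formed from (9) is unbiased for $\int_If\prod_jA_{l_j}^{(i_j)}dt$. Its variance is at most $C|I|\,n^{-1}2^{l_2+\dots+l_k}$.*

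**Proof of Lemma 4.** Unbiasedness follows from independence. For a nonempty $E\subset\{1,\dots,k\}$, let $K_E$ be the conditional expectation of the kernel given the arguments in $E$. Hoeffding's (1948) variance formula bounds the variance by $C\sum_En^{-|E|}\|K_E\|_2^2$.

Let $e=\min E$. Since the cells are nested, $K_E$ vanishes unless $T_e\in I$ and each $T_j$, $j\in E$, lies in the level $l_j$ cell of $T_e$. This event has probability at most $C|I|\prod_{j\in E\setminus\{e\}}h_{l_j}$. On it, integration over the finest cell gives $|K_E|\le C\prod_{j\in E\setminus\{e\}}h_{l_j}^{-1}$. Thus

$$n^{-|E|}\|K_E\|_2^2\le C|I|\,n^{-1}\prod_{j\in E\setminus\{e\}}2^{l_j},$$

and the lemma follows. □

**Proof of Theorem 1.** Fix $\theta_0$ in the interior of $\Theta$. Give each subject a time-constant covariate $V\sim\nu$ and one visit, whose time is independent of $V$ and has density $f$. Then $\lambda(t,v)=f(t)$. Let $Y$ take the values $\pm L$ with the mean prescribed by (1). Both values have probability at least $1/4$. Only the $k$th coefficient will differ from $\theta_0$.

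If $\rho=1/2$, take $f=1$ and compare $\gamma^{(k)}(t)=\theta_0^{(k)}$ with $\theta_0^{(k)}+cn^{-1/2}t$. The two sample laws have squared Hellinger distance $O(c^2)$, which proves the claim. Assume from now on that $\rho<1/2$.

*Scales.* If $r>0$, take $m$ from Lemma 1(b) and put $\rho'=\rho$. If $r=0$, take $m\ge2$ so large that $\rho'=(m+1)s/(m+2s)<s+\eta$. In both cases $(2+\kappa_m)\rho'=m+1$. Choose $H$, with $1/H$ an even integer, and $h$ as follows:

$$\begin{aligned}m=1:&\quad H\asymp n^{-\rho'/(r+s)},&&h=H;\\ m\ge2:&\quad H\asymp n^{-(1-u)\rho'/\{s+(m-1)r\}},&&h=H^{1/(1-u)}.\end{aligned}$$

By Lemma 1(b), or directly when $r=0$, we have $h\le H\le n^{-1-\eta_0}$ for some $\eta_0>0$ and all large $n$. For small constants $c_3$ and $c_4$, put

$$a=c_3h^r,\qquad\delta_*=c_4a^mH^s.$$

Then $\delta_*\asymp n^{-\rho'}$ and $n^{m+1}h^{m-1}H\delta_*^2\le Cc_4^2$. Fix integers $m_0>\max(m,1/\eta_0)$ and $m_1\ge1$ with $(2m_1+2)s\ge1$.

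*The sampling density.* Divide $[0,1]$ into blocks of length $H$. The construction is repeated independently in each block, whose rescaled coordinate is $\xi\in[0,1]$.

Let $\chi$ be a Lipschitz function with $|\chi|\le1$, $\chi(0)=0$, $\chi=1$ on $[1/8,3/8]$, and $\chi(\xi+1/2)=-\chi(\xi)$ for $\xi\le1/2$. Let $\psi\ge0$ be Lipschitz, supported in $[1/8,3/8]$, with integral one.

Put $K=\lceil H/h\rceil$. Draw $\omega_1,\dots,\omega_{m-1}$ independently and uniformly from $\{1,\dots,K\}$, and set $\omega_m=-\sum_{j<m}\omega_j$. Independently draw $U=(U_j,U_j')_{j\le m}$ uniformly from $[-1,1]^{2m}$. Define

$$f(\xi)=1+a\chi(\xi)\sum_{j=1}^m\{U_j\cos(4\pi\omega_j\xi)+U_j'\sin(4\pi\omega_j\xi)\}.$$

The trigonometric terms have period $1/2$, so every block has probability exactly $H$.

*The coefficient.* For $S\subset\{1,\dots,m\}$, let

$$e_S(\xi)=\exp\Big(4\pi\mathrm i\,\xi\sum_{j\in S}\omega_j\Big),\qquad\partial_S=\prod_{j\in S}\Big(\frac\partial{\partial U_j}+\mathrm i\frac\partial{\partial U_j'}\Big).$$

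By finite-dimensional duality, there are complex polynomials $p_S$, independent of $n$, such that

$$E\{p_S(U)F(U)\}=\partial_SF(0)$$

for every polynomial $F$ of degree at most $m_0$. Put $b_j=(-1)^j(m-j)!/m!$ and

$$\Delta(\xi)=\delta_*\psi(\xi)\,\mathrm{Re}\sum_Sb_{|S|}\,a^{-|S|}\,\overline{e_S(\xi)}\,p_S(U).$$

Set $\gamma^{(k)}=\theta_0^{(k)}+\zeta\Delta$, where $\zeta\in[-1,1]$ is independent of $(\omega,U)$.

The two priors differ only in the law of $\zeta$. Choose these laws with different means and equal moments of orders $2,\dots,m_1$. For example, take the densities $\{1\pm cp(\zeta)\}/2$, where $c$ is small and the polynomial $p$ satisfies $\int_{-1}^1p(\zeta)\zeta^jd\zeta=1(j=1)$ for $0\le j\le m_1$.

*Membership in the model.* Both $f-1$ and $\Delta$ vanish at the ends of the blocks. We have

$$|f(t)-f(t')|\le Ca\min(1,|t-t'|/h),$$

so $f$ satisfies (iii) when $c_3$ is small.

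A term of $\Delta$ with $|S|<m$ has amplitude at most $C\delta_*a^{1-m}\le Cc_4h^s$, and Lipschitz constant at most $Cc_4h^{s-1}$. The term with $|S|=m$ has the larger amplitude bound $Cc_4H^s$. For that term, however, $e_S=1$ because the frequencies sum to zero, so its Lipschitz constant is at most $Cc_4H^{s-1}$. Hence $\gamma$ satisfies (iii) when $c_4$ is small, and $\sup|\Delta|\le CH^s$.

*The cancellation.* Let $\Lambda$ be a real polynomial in $U$ of degree less than $m_0$. Where $\psi(\xi)\ne0$ we have $\chi(\xi)=1$. Since $f$ is affine in $U$, at such points

$$\partial_S\{f(\xi)\Lambda\}(0)=\partial_S\Lambda(0)+a\sum_{j\in S}e_{\{j\}}(\xi)\,\partial_{S\setminus\{j\}}\Lambda(0).$$

Insert this into $E_U\{\Delta(\xi)f(\xi)\Lambda\}$. For $|S|=j<m$, the coefficient of $a^{-j}\overline{e_S}\,\partial_S\Lambda(0)$ is $b_j+(m-j)b_{j+1}=0$. Only the full set remains:

$$E_U\{\Delta(\xi)f(\xi)\Lambda\}=\delta_*\psi(\xi)\,b_ma^{-m}\,\mathrm{Re}\,\partial_{\{1,\dots,m\}}\Lambda(0).\tag{14}$$

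Without the factor $f$ there is no such cancellation. Taking $F=1$ gives $E\Delta(\xi)=\delta_*\psi(\xi)$.

Apply (14) with $\xi=\xi_1$ and $\Lambda=f(\xi_2)\cdots f(\xi_j)$, where $j\le m_0$. The result is zero if $j\le m$. Otherwise it is the real part of a sum over distinct indices $i_1,\dots,i_m\ge2$. Each summand is $\delta_*$, times a bounded function free of $\omega$, times $\prod_{l=1}^me_{\{l\}}(\xi_{i_l})$. The $K^{m-1}$ possible frequency vectors give orthonormal functions. Averaging over $\omega$ therefore gives

$$\Big\|E\Big\{\Delta(\xi_1)\prod_{i=1}^jf(\xi_i)\Big\}\Big\|_{L^2([0,1]^j)}^2\le C\delta_*^2K^{1-m}\,1(j>m).\tag{15}$$

*Distance between the mixtures.* Condition on the covariates and on the block containing each visit. These have the same law under both priors and are independent of the prior variables. Given them, the blocks are independent.

A block with $j$ visits, $1\le j\le m_0$, has mixture density

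$$E\prod_{i=1}^jf(\xi_i)\,\tfrac12\Big[1+L^{-2}y_i\,\varphi\{\theta_0^Tv_i+\zeta\Delta(\xi_i)x_i^{(k)}\}\Big].$$

This density is bounded below by a positive constant. Expand it in $\zeta$ to order $m_1$. The terms of orders $0,2,\dots,m_1$ agree under the two priors. The first order term is controlled by (15), and the remainder is $O(H^{s(m_1+1)})$. The squared Hellinger distance for this block is thus at most

$$C\{\delta_*^2K^{1-m}1(j>m)+H^{s(2m_1+2)}\}.$$

For $j>m_0$ we use the trivial bound 2.

A block contains at least $j$ visits with probability at most $(nH)^j$. Summing over the $1/H$ blocks bounds the squared Hellinger distance between the full mixtures by

$$C\{n^{m+1}h^{m-1}H\delta_*^2+nH^{s(2m_1+2)}+n(nH)^{m_0}\}\le Cc_4^2+o(1).\tag{16}$$

For small $c_4$, their total variation distance is eventually at most $1/4$.

*Separation.* Under either prior, $\Gamma^{(k)}(1)$ has mean $\theta_0^{(k)}+\delta_*E\zeta$. Its variance is at most $CH^{1+2s}=o(\delta_*^2)$. It therefore concentrates at two points whose distance is a constant multiple of $\delta_*$.

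Suppose that an estimator were accurate to a quarter of this distance with probability at least $3/4$ throughout the model. It would distinguish the mixtures with total error at most $1/2+o(1)$. By (16), every test has total error at least $3/4$, which is a contradiction. □

**Proof of Theorem 2.** First let $r=0$, and let $h\asymp n^{-1}\log^2n$ be the interval length. Given the pilot, the times and the covariates, the working response has mean

$$\{\theta(T_i)-\tilde\theta(T_i)\}^TV_i+O(e_n^2),$$

where $\tilde\theta=(\tilde\gamma^T,\tilde\beta^T)^T$. By Bernstein's inequality, with probability tending to one every interval has $O(nh)$ observations and a Gram matrix at least $cnhI$. The fitted corrections are then conditionally independent, with bias $O(h^s+e_n^2)$ and variance $O\{(nh)^{-1}\}$. Kolmogorov's maximal inequality gives

$$\sup_t|\hat\Gamma(t)-\Gamma(t)|=O_p(h^s+e_n^2+n^{-1/2}).$$

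This proves the claim, since $2s/(2s+1)\ge\min(s,1/2)$.

Now let $r>0$. By Lemma 2, the Taylor replacements in Step 3 change $P$ by $O(n^{-2}\log^Cn)$.

Consider a recorded term $QS_{l,l'}$. Apart from factors of level zero, its levels are at most $l,l,l_1,\dots,l_k,l'$. By Lemma 4, its estimate over $I$ has variance at most

$$C|I|\,n^{-1}2^{l+l_1+\dots+l_k+l'}.$$

Write $h_l=h_0^y$ and $h_{l_i}=h_0^{y_i}$. Since $Q$ was not deleted, $sy+ry_+<\rho$. If $l'\ge1$, write $h_{l'-1}=h_0^{y'}$. Then $y'\le y$, and the failure of (8) at level $l'-1$ gives $sy'+ry+ry_+<\rho$. Whether or not $l'=0$, Lemma 1(c) yields

$$2^{l+l_1+\dots+l_k+l'}\le2h_0^{2\rho-1}\le4n\delta^2.$$

The variance is therefore at most $C|I|\delta^2$. The same bound holds for the term $w_0$.

An interval $[0,t]$ that ends on the grid is a union of dyadic intervals, with at most one of each of $O(\log n)$ lengths. For each length, the variances over all intervals of that length sum to $O(\delta^2)$. By the Cauchy–Schwarz inequality, the maximal deviation of each term over $t$ has second moment $O(\delta^2\log^2n)$. Combining this with Lemma 3 gives, uniformly in $t$,

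$$\hat I_j(t)=x_j^T\Gamma(t)+\Big(\int_0^tz_j\Big)^T(\beta-\tilde\beta)+O_p(\delta\log^Cn+bn^{-c_0}).\tag{17}$$

Since $\int_0^1z_j\in B_j$, compactness and Lemma 2 show that the matrix in Step 4 has a bounded inverse. One pass thus changes $b$ to $O_p(\delta\log^Cn+bn^{-c_0})$. Lemma 1(a) gives $\rho\ge\min(s,1/2)>c_0$, so the hypothesis of Lemma 2 continues to hold with probability tending to one.

After $J$ passes, $b=O_p(\delta\log^Cn)$. The vectors $x_j$ span $\mathbb R^q$, so a last application of (17) gives $\sup_t|\hat\Gamma(t)-\Gamma(t)|=O_p(\delta\log^Cn)$, uniformly over the model. Increasing $C$ by one completes the proof. □

**Proof of Theorem 3.** For (a), note that

$$|\mathcal D(\hat\Gamma)-\mathcal D(\Gamma)|\le2\sup_t|\hat\Gamma(t)-\Gamma(t)|.$$

Reject when $\mathcal D(\hat\Gamma)>2n^{-\rho}\log^Cn$, with $C$ from Theorem 2. Both error probabilities tend to zero at separation $n^{-\rho}\log^{C+1}n$.

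For (b) with $\rho=1/2$, use the two laws at the start of the proof of Theorem 1. Otherwise use its block construction with $m_1=1$. This is allowed because $s\ge1/4$, and no moments of $\zeta$ then need to agree.

Under the null prior, put $\zeta=0$ in every block. Under the alternative prior, put $\zeta=1$ in the blocks of $[0,1/2]$ and $\zeta=0$ elsewhere. The bound (16) still holds. Under the alternative,

$$\Gamma^{(k)}(1/2)-\Gamma^{(k)}(1)/2=\delta_*/4+o_p(\delta_*).$$

Hence $\mathcal E_n(\delta_*/8)\ge3/4-o(1)$. □

**Proof of Theorem 4.** Regard each respondent as a visit at $T$. The sampling rate is $\Pr(R=1\mid T=t)$, the link is the identity, $X=1$, and there is no $Z$. The target is the integral of the regression function over the cube.

For the upper bound, form the pilot sets and the cells by halving the coordinates in turn. A cell of volume $h$ has diameter $O(h^{1/d})$. The two functions therefore oscillate on it by $O(h^{r/d})$ and $O(h^{s/d})$. The proofs of Lemmas 2–4 use only these oscillation bounds, the volumes of the cells and their binary nesting. The proof of Theorem 2 thus applies with $(r/d,s/d)$ in place of $(r,s)$, and with $I$ the whole cube.

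For the lower bound, choose $m,H,h,a,\delta_*$ as in the proof of Theorem 1 for $(r/d,s/d)$, with $H^{-1/d}$ an integer. Use cubes of volume $H$ as blocks. Let $\chi$ be a Lipschitz cutoff that vanishes on the boundary of the unit cube and equals one on the support of a Lipschitz probability density $\psi$.

Draw $\omega_1,\dots,\omega_{m-1}$ uniformly from $\{1,\dots,\lceil(H/h)^{1/d}\rceil\}^d$, and read $\omega_j\xi$ as an inner product. There are at least $H/h$ choices for each frequency. The two spatial scales are $h^{1/d}$ and $H^{1/d}$, which gives the required Hölder bounds.

Take response probability $f/2$ and regression function $1/2+\zeta\Delta$. Block membership has a fixed law because $T$ is uniform. A respondent contributes the factor $f/2$ times the likelihood of its response. A nonrespondent contributes $1-f/2$, which is affine in $U$ and is absorbed into $\Lambda$ in (14). Thus (15), (16) and the separation argument are unchanged. When $\rho=1/2$, two constant regression functions at distance $cn^{-1/2}$ suffice. □

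## References

Delyon, B. and Portier, F. (2016). Integral approximation by kernel smoothing. *Bernoulli*, **22**, 2177–2208.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *The Annals of Mathematical Statistics*, **19**, 293–325.

Hoffman, E. B., Sen, P. K. and Weinberg, C. R. (2001). Within-cluster resampling. *Biometrika*, **88**, 1121–1134.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *The Annals of Statistics*, **24**, 485–507.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, **113**, 221–253.

Lewbel, A. and Schennach, S. M. (2007). A simple ordered data estimator for inverse density weighted expectations. *Journal of Econometrics*, **136**, 189–211.

Lin, D. Y. and Ying, Z. (2001). Semiparametric and nonparametric regression analysis of longitudinal data (with discussion). *Journal of the American Statistical Association*, **96**, 103–113.

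Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Martinussen, T. and Scheike, T. H. (2001). Sampling adjusted analysis of dynamic additive regression models for longitudinal data. *Scandinavian Journal of Statistics*, **28**, 303–323.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, **2**, 335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, **3**, 1305–1321.

Robins, J. M., Li, L., Mukherjee, R., Tchetgen Tchetgen, E. and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. *The Annals of Statistics*, **45**, 1951–1987.

Sun, Y., Sun, L. and Zhou, J. (2013). Profile local linear estimation of generalized semiparametric regression model for longitudinal data. *Lifetime Data Analysis*, **19**, 317–349.

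Sun, Y. and Wu, H. (2005). Semiparametric time-varying coefficients regression model for longitudinal data. *Scandinavian Journal of Statistics*, **32**, 21–47.

Zhang, Y., Liu, L. and Zhang, Z. (2026). Higher-order debiased estimators for general treatment models. arXiv:2606.01706.
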